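# SGD Climbs the Whole Staircase: Jointly Trained Two-Layer Cosine Networks Learn Almost Every Junta with Near-Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) on a fully connected two-layer network when the label depends on a constant number of the $d$ input bits. We prove that a cosine network of constant width learns a broad class of such targets, of arbitrary degree, from $d\,\mathrm{polylog}(d)$ samples. Both layers are trained simultaneously on the square loss, with one constant step size and a Gaussian perturbation of arbitrarily small inverse-polynomial size.

The class consists of targets whose Fourier support is connected by steps that change at most two coordinates. We cover all coefficients when the support is a chain and the bits are uniform, and almost all coefficients otherwise. This includes XOR, the standard staircase, almost every junta, and, after a small random smoothing of the data, every junta. The result holds for online SGD with batch size one, for multi-pass SGD, and for full-batch gradient descent.

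The proof does not follow individual neurons. We show that, for these coefficients, every approximate second-order stationary point of a wide enough network nearly computes a union of connected components of the target's Fourier expansion. For uniform bits, we also show that connectivity is necessary for convergence from arbitrary initializations.

## 1 Introduction

Juntas, which are functions of $k=O(1)$ of the $d$ input bits, are a standard model for feature learning. A kernel method needs $\Omega(d^D)$ samples to learn a junta of degree $D$. Neural networks are expected to need only $\tilde O(d)$ samples when the high-degree monomials can be reached from low-degree ones in small steps, as in
$$x_1+x_1x_2+\dots+x_1\cdots x_k \qquad\text{or}\qquad x_1x_2+x_1x_2x_3x_4+\cdots .$$
This is the near-linear case of the staircase and leap predictions of Abbe et al. [1, 2, 3]. The general theorems that support these predictions train one layer at a time.

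Glasgow [11] removed layer-wise training for the single target $-x_1x_2$, by following the neurons of a ReLU network out of the saddle at which they start. A general target presents many saddles. At all but the first, the neurons interact strongly, and their positions are the unknown outcome of earlier training. This makes a trajectory analysis hard to extend.

We handle all of these saddles at once, for the cosine activation. Join two monomials of the target when they differ in at most two variables. Theorem 1 shows that simultaneous training learns the whole component of the constant monomial from $\tilde O(d)$ samples. The target must be *regular*, and Theorem 2 shows that almost every target with any given support is regular. To our knowledge, this is the first near-linear guarantee for simultaneous training of a two-layer network on a general class of juntas of arbitrary degree.

The proof rests on two observations. First, because each input takes two values, the correlation of a cosine neuron with the residual behaves like a harmonic function. At a stable point where this correlation is zero, its whole Hessian must vanish. Second, such degenerate points are rigid. If we rescale the target's monomials coordinate by coordinate, the network and its residual must each be rescaled in the same way. They also remain orthogonal, so they cannot share a monomial.

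### 1.1 Related Work

**Learning Staircases and Juntas.** Abbe et al. [1] learn staircases, including those of unbounded degree, by perturbed layer-wise coordinate descent on a deep sparse network. For two layers, [2] learns generic merged staircases from $O(d)$ samples by layer-wise training. Larger leaps are treated in [3], using layer-wise training and projections that depend on the basis. Kalai and Teng [13] showed that juntas become easy under randomly biased product distributions. Cornacchia, Mikulincer and Mossel [8] obtained near-linear sample complexity in that model by training the first layer for one step and then the second. Our class is smaller than the class of all targets of leap two; see Section 5.

**Simultaneous Training of Layers.** End-to-end results concern particular families. These include XOR [11] and its variants [6, 14], linear targets [20], and a quartic single-index model [15]. Zhou et al. [22] learn sums of orthogonal ridge functions from $d^{3+c}$ samples with a slightly modified gradient flow. The general mean-field theorems [7, 18] concern infinite width and assume that the flow converges. Periodic activations are used in practice [19] and have been studied for parities [4].

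**Landscape Analysis.** Panigrahy et al. [17] used harmonic functions and Earnshaw's theorem to exclude local minima for specially constructed activations. Our first observation is in that spirit. Excluding bad critical points for almost every instance is familiar from Burer–Monteiro factorization [5]. Our escape lemma adapts the coupling of Jin et al. [12], which builds on [10], and our uniform convergence step follows [16]. We also use a discrete form of the IMS localization formula [9]. We believe that the rigidity argument and the resulting classification of stationary points are new.

### 1.2 Organization of Paper

Section 2 specifies the data and the algorithm, and Section 3 states the results. Section 4 explains the proof, and Section 5 discusses its limits. The Appendix contains complete proofs.

### 1.3 Notation

For functions of the input, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the input law. Vectors carry the Euclidean norm and matrices the operator norm. We write $\Lambda=\log d$ and $\mathrm i=\sqrt{-1}$. Unless stated otherwise, asymptotic notation refers to $d\to\infty$.

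## 2 Model and Setting

### 2.1 Data

Let $b_1,\dots,b_d\in\{\pm1\}$ be independent bits with means $\mu_i$. The input is
$$x=(x_0,x_1,\dots,x_d),\qquad x_0=1,\qquad x_i=\frac{b_i-\mu_i}{\sqrt{1-\mu_i^2}} .$$
We assume $|x_i|\le M$ for a constant $M$. The uniform hypercube is the case $\mu=0$. Write $z=(x_0,\dots,x_k)$. The label satisfies $|y|\le1$ and $\mathbb E[y\mid x]=h(z)$. The target $h$ and the law of $z$ do not depend on $d$.

The monomials $\chi_S=\prod_{i\in S}x_i$ are orthonormal, and we write $h=\sum_{S\subseteq[k]}\hat h(S)\chi_S$.

**Definition 1.** The *Fourier graph* of $h$ has vertex set $\{S:\hat h(S)\ne0\}\cup\{\emptyset\}$. Two vertices are adjacent when $|S\triangle S'|\le2$. Let $\mathcal C$ be the component of $\emptyset$, and put $h_{\mathcal C}=\sum_{S\in\mathcal C}\hat h(S)\chi_S$. We call $h$ a *step-two staircase* if $h_{\mathcal C}=h$. It is a *step-two chain* if its vertices are also totally ordered by inclusion.

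For $\lambda\in(0,\infty)^k$, define $T_\lambda\chi_S=\lambda^S\chi_S$, where $\lambda^S=\prod_{i\in S}\lambda_i$. If $\lambda_i\le 1$ and we resample each input coordinate $i$ with probability $1-\lambda_i$, the input law is unchanged and the target becomes $T_\lambda h$.

### 2.2 Training

**Model.** The parameters are $\Theta=(a,W)$, with $a\in\mathbb R^p$ and $W=(w_1,\dots,w_p)$, $w_j\in\mathbb R^{d+1}$. The network is
$$F_\Theta(x)=\frac1{pA}\sum_{j=1}^p a_j\cos(w_j\cdot x)-3,\qquad A=\log^3d .$$

**Initialization.** An initialization is *$B$-admissible* if $\|a\|^2\le B^2pA^2$ and $\|F_\Theta-h\|\le7/4$.

For example, take $a_j=3A$ and any $w_j$ with $\|w_j\|\le1/4$. The offset $-3$ then centers the output. Since $1-\cos u\le|u|$, we have $\|F_\Theta\|\le3/4$, so this choice is $3$-admissible for every target.

**SGD.** Let $\ell(\Theta;x,y)=\frac12(y-F_\Theta(x))^2$, and let $\hat\ell_t$ be its average over the batch at step $t$. The update is
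$$\Theta_{t+1}=\Theta_t-\eta\nabla\hat\ell_t(\Theta_t)+d^{-K}\sqrt\eta\,(0,G_t).$$
Here the $G_t$ have independent standard Gaussian entries, and $K\ge2$ is any constant. We allow three modes:

- **Online.** Each batch consists of $m\ge1$ fresh samples.
- **Multi-pass.** Each batch consists of $m$ draws with replacement from a training set of $n\ge d\log^4d$ samples.
- **Full-batch.** Each batch is that entire training set. In this case we put $m=\infty$.

With rotationally invariant initial weights, the algorithm is rotationally invariant in $(x_1,\dots,x_d)$. The hypercube may therefore lie in an unknown basis.

## 3 Main Result

Regularity is a condition on the $k$-bit problem alone. It is given in Definition 2, and Theorem 2 says when it holds.

**Theorem 1.** Let $h$ be regular, $\varepsilon>0$ and $B\ge3$. There are constants $p_0,\tau_0$ such that the following holds for all constants $p\ge p_0$, $\tau\ge\tau_0$ and $K\ge2$. Train from any $B$-admissible initialization, in any of the three modes, with
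$$d^{-K}\le\eta\le\min\Big\{\frac1{\log d},\ \frac m{d\log^{10}d}\Big\},\qquad T=\lfloor\tau pA^2/\eta\rfloor\ \text{steps}.$$
Then with probability $1-o(1)$,
$$\|F_{\Theta_T}-h\|^2\le\|h-h_{\mathcal C}\|^2+\varepsilon .$$

For a step-two staircase, the right side is $\varepsilon$. At the largest allowed step size, online SGD uses $O(d\log^{16}d)$ samples for any $1\le m\le d$. Full-batch descent uses $O(d\log^4d)$ samples and $O(\log^7d)$ steps. The dependence on $d$ is optimal up to logarithms, since rotationally invariant algorithms need $d/\log^2d$ samples already for XOR [11].

**Theorem 2.** Fix the law of $z$.

1. For every $h$, the target $T_\lambda h$ is regular for almost every $\lambda\in(0,\infty)^k$.
2. For every family $\mathcal S$ of subsets of $[k]$, almost every $h\in\operatorname{span}\{\chi_S:S\in\mathcal S\}$ is regular.
3. For uniform bits, every step-two chain whose largest vertex is $[k]$ is regular.

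By *random resampling* we mean the following smoothing of the data. Draw $\lambda_1,\dots,\lambda_d$ once, independently and uniformly from $[1-\sqrt\varepsilon/(2k),1]$. In each training example, resample coordinate $i$ with probability $1-\lambda_i$. This requires no knowledge of the relevant coordinates.

**Corollary 3.** Let $\varepsilon\in(0,1)$. In each of the following cases, a network of constant width reaches $\|F_{\Theta_T}-h\|^2\le\varepsilon$ from $\tilde O(d)$ samples, with probability $1-o(1)$.

1. The bits are uniform and $h$ is any step-two chain. Examples are XOR and $\frac1k(x_1+x_1x_2+\dots+x_1\cdots x_k)$.
2. The target is almost any step-two staircase with a prescribed support. This includes almost every real function of $k$ bits and almost every even function of $k$ uniform bits.
3. We use random resampling and $h$ is any step-two staircase. For uniform bits, this includes all but an $O(2^{-k/2})$ fraction of the Boolean functions of $k$ bits.
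4. We use random resampling, the target is **any** function of $b_1,\dots,b_k$ with values in $[-1,1]$, and $(\mu_1,\dots,\mu_k)$ lies outside a null set.

In the last two cases, the statement holds for almost every draw of $\lambda$, and the constants may depend on $\lambda_1,\dots,\lambda_k$.

The error term in Theorem 1 cannot be reduced.

**Proposition 4.** Let the bits be uniform, $B^2=2^{k+5}$ and $p\ge2^k$. For every $h$ there is a $B$-admissible initialization from which online SGD, run as in Theorem 1 with any constant $\tau$, ends with $\|F_{\Theta_T}-h_{\mathcal C}\|=o(1)$ with probability $1-o(1)$.

Thus a regular target on the uniform hypercube is learned from all admissible initializations, within this budget, if and only if its Fourier graph is connected.

## 4 Proof Overview

Throughout, we write
$$\varphi_w(x)=\cos(w\cdot x),\quad c_j=\frac{a_j}{pA},\quad f=\sum_jc_j\varphi_{w_j},\quad H=h+3,\quad r=H-f .$$
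The excess population loss is $L=\frac12\|r\|^2$. We have $\|H\|\le4$ and $\hat H(\emptyset)\ge2$, so the support of $H$ is the vertex set of the Fourier graph.

### 4.1 Stationary Points

**Stable neurons are degenerate.** Suppose for now that the bits are uniform. Freeze $r$ and consider the function $w\mapsto c_j\langle r,\varphi_w\rangle$. Since $x_i^2=1$, every diagonal entry of its Hessian equals minus its value.

At a second-order stationary point of a wide network, this Hessian is nearly negative semidefinite at $w_j$. So the value is nearly nonnegative, and it bounds every entry of the Hessian. The values sum over $j$ to $\langle r,f\rangle$. If this sum is small, then the values, gradients and Hessians are all small together. The following definition measures this for functions of $z$.

**Definition 2.** For $\theta\in\mathbb R^{k+1}$, let $\varphi_\theta=\cos(\theta\cdot z)$ and $\omega_r(\theta)=\max_{|\alpha|\le2}|\langle r,\partial_\theta^\alpha\varphi_\theta\rangle|$. The *defect* of a function $f$ of $z$ is
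$$\operatorname{def}_H(f)=\inf\Big\{\sum_j|c_j|\,\omega_{H-f}(\theta_j)\ :\ f=\sum_jc_j\varphi_{\theta_j}\text{, a finite sum}\Big\}.$$
We call $f$ a *closed partial sum* of $H$ if $r=H-f$ satisfies
$$\hat f(S)\,\hat r(S')=0\quad\text{whenever }|S\triangle S'|\le2. \tag{1}$$
The target $h$ is *regular* if for every $\varepsilon>0$, every $f$ of sufficiently small defect is within $\varepsilon$ of a closed partial sum of $H=h+3$.

Condition (1) says that $f$ is the part of $H$ supported on a union of components of the Fourier graph.

**Degenerate points are rigid.** Suppose that $f(\lambda)$ is a smooth family of networks of defect zero for the targets $T_\lambda H$. Let $D=\lambda_i\,\partial/\partial\lambda_i$, and let $N_i$ be the projection onto monomials containing $x_i$. Then $Df+Dr=N_if+N_ir$.

Zero defect gives $\langle Df,Dr\rangle=0$ and $\langle r,N_if\rangle=0$. These identities force $Df=N_if$, so $f(\lambda)=T_\lambda f^\circ$ and $r(\lambda)=T_\lambda r^\circ$ for fixed $f^\circ,r^\circ$. Now
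$$0=\langle r,f\rangle=\sum_S(\lambda^S)^2\,\hat f^\circ(S)\,\hat r^\circ(S)$$
is a polynomial identity in $\lambda$, so every term vanishes. The same argument applied to $\langle r,x_ix_lf\rangle$ gives (1). Appendix C carries this out for approximate solutions, with no bound on the coefficients $c_j$.

**Irrelevant coordinates.** Neurons may have large weights on the other $d-k$ coordinates. A localization argument shows that their total effect is small. This gives our main landscape result.

**Proposition 5.** Let $h$ be regular and $\varepsilon>0$. There is $\varepsilon'>0$ with the following property. For every $R$ there is $p_0$, and for every $p\ge p_0$ there is $\zeta>0$, such that the conditions
$$\sum_jc_j^2\le\frac{R^2}p,\qquad\|\nabla_WL\|\le\zeta,\qquad\nabla_W^2L\succeq-\zeta I,\qquad|\langle r,f\rangle|\le\varepsilon'$$
imply that $f$ is within $\varepsilon$ of a closed partial sum of $H$. None of these constants depends on $d$.

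### 4.2 Reaching a Stationary Point

SGD spends time $O(\Lambda^5)$ at points with a large gradient or negative curvature, where time is the number of steps multiplied by $\eta$. The $c_j$ change on the longer time scale $pA^2=p\Lambda^6$.

We have $a\cdot\nabla_aL=-\langle r,f\rangle$, and $\|a\|^2$ grows at most linearly in time. If $|\langle r,f\rangle|$ stayed above $\varepsilon'$ until time $\tau pA^2$, the loss would therefore fall by order $\varepsilon'^2\log\tau$. This is impossible for large $\tau$, so some iterate satisfies Proposition 5.

It is essential that $\varepsilon'$ does not depend on $R$. We can then choose $\varepsilon'$, $\tau$, $R$ and $p$ in that order.

## 5 Conclusion and Discussion

We have shown that simultaneous training of a two-layer network passes through any constant number of saddles with near-linear sample complexity. The result has several limits.

**Cosine vs ReLU.** The proof uses exact identities for the cosine and does not cover ReLU networks. Batch size one, full-batch descent and regression were left open for ReLU networks in [11]. We settle their analogues for cosine networks on Boolean data.

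**The Algorithm.** We use no phases, projections, clipping or weight decay. We do use the perturbation of size $d^{-K}$, which separates neurons that have coalesced. The output scale $1/A$ also makes the second layer slower than the first by a polylogarithmic factor.

**Steps vs Leaps.** We do not prove the full leap conjecture. Every step-two staircase has leap at most two. However, $x_1+x_2+x_3+x_4+x_1x_2x_3x_4$ has leap one and a disconnected Fourier graph. By Proposition 4, a proof for such targets must use more about the initialization. Leaps of three or more also remain open.

**Constants.** Our constants depend on the target and on $\varepsilon$, and are not explicit. The theorem gives no useful rate when $k$ grows with $d$.

# Appendix

## A Notation and Organization

For $i\ge1$, let $N_i=I-\mathbb E_i$, where $\mathbb E_i$ averages over $x_i$. This is the orthogonal projection onto monomials containing $x_i$. Put $N=\sum_{i>k}N_i$, and let $\Pi$ be conditional expectation given $z$. Then $N\succeq I-\Pi$.

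We write $\partial_i$ for the derivative in the $i$th weight of a neuron, so that
$$x_ix_l\,\varphi_w=-\partial_i\partial_l\varphi_w\qquad(0\le i,l\le d). \tag{2}$$
For $w\in\mathbb R^{d+1}$, we define $\omega_r(w)$ as in Definition 2, using derivatives in coordinates $0,\dots,k$. We also put
$$q_i(w)=1-|\mathbb Ee^{\mathrm iw_ix_i}|^2,\qquad s(w)^2=\sum_{i>k}q_i(w),\qquad E_w=\exp\Big(\mathrm i\sum_{i>k}w_ix_i\Big).$$
Every function of the two-valued variable $x_i$ is affine. In particular, $x_i^2=1+\kappa_ix_i$, where $|\kappa_i|=|\mathbb Ex_i^3|\le M$.

Appendix B collects auxiliary lemmas. Appendices C and D prove Theorem 2 and Proposition 5. Appendix E analyzes the dynamics, Appendix F proves Theorem 1 and Corollary 3, and Appendix G proves Proposition 4.

## B Auxiliary Lemmas

### B.1 Cosine Neurons

**Lemma 6.** For every $w$ and $i\ge1$, there are a vector $v$ supported on $\{0,i\}$ and a real number $b$, with $\|v\|^2=q_i(w)$ and $b^2\le q_i(w)$, such that
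$$N_i\varphi_w=(v\cdot x)^2\varphi_w+b\,\partial_i\varphi_w .$$
For a uniform bit, $(v\cdot x)^2=\sin^2w_i$ and $b=\sin w_i\cos w_i$.

*Proof.* Let $\nu=\mathbb Ee^{\mathrm iw_ix_i}$ and $\gamma=1-\nu e^{-\mathrm iw_ix_i}$. Then $N_ie^{\mathrm iw\cdot x}=\gamma e^{\mathrm iw\cdot x}$ and $\mathbb E\gamma=\mathbb E|\gamma|^2=q_i(w)$.

Since $|\nu|\le1$, the real part of $\gamma$ is nonnegative. Its square root is an affine function $v\cdot x$ of $x_i$, and $\|v\|^2=\mathbb E\operatorname{Re}\gamma=q_i(w)$. The imaginary part has mean zero, so it equals $bx_i$ with $b^2\le q_i(w)$. Now take the real part of $\gamma e^{\mathrm iw\cdot x}$. For a uniform bit, substitute $\nu=\cos w_i$. ∎

**Lemma 7.** With $s=s(w)$ and $s'=s(w')$,
$$|\langle E_w,E_{w'}\rangle|\le e^{-(s-s')^2/2},\qquad|\langle NE_w,E_{w'}\rangle|\le\sqrt e\,ss'\,e^{-(s-s')^2/2}.$$

*Proof.* Write $\sqrt{q_i(w)}=\sin\vartheta_i$ and $\sqrt{q_i(w')}=\sin\vartheta_i'$, with angles in $[0,\pi/2]$. In the orthonormal basis $(1,x_i)$, the coefficients of $e^{\mathrm iw_ix_i}$ have moduli $\cos\vartheta_i$ and $\sin\vartheta_i$. Hence
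$$|\langle e^{\mathrm iw_ix_i},e^{\mathrm iw'_ix_i}\rangle|\le\cos(\vartheta_i-\vartheta_i')\le e^{-(\sin\vartheta_i-\sin\vartheta_i')^2/2}.$$
By the triangle inequality, $\sum_{i>k}(\sin\vartheta_i-\sin\vartheta'_i)^2\ge(s-s')^2$. Multiplying over $i$ gives the first bound.

In $\langle N_iE_w,E_{w'}\rangle$, the $i$th factor has modulus $\sin\vartheta_i\sin\vartheta_i'$. Omitting index $i$ from the product above costs a factor of at most $\sqrt e$. Sum over $i$ and apply Cauchy–Schwarz. ∎

### B.2 Semialgebraic Families

We use the following standard facts; see [21].

- Sets defined by first-order formulas in real polynomial inequalities are semialgebraic.
- A semialgebraic set with empty interior is nowhere dense and has measure zero.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Finitely many semialgebraic functions are $C^1$ and of constant sign on the cells of some cylindrical decomposition.

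We also use Puiseux's theorem: as $u\downarrow0$, a semialgebraic function of $u$ is either eventually zero or asymptotic to $cu^q$ with $c\ne0$ and $q\in\mathbb Q$.

**Lemma 8.** Let $U\subseteq\mathbb R^k$ be a ball, and consider finitely many semialgebraic functions $g:U\times(0,1)\to\mathbb R$. There are a ball $U'\subseteq U$ and constants $u_0,C>0$ such that, on $U'\times(0,u_0)$, each $g(\lambda,u)$ is $C^1$ and satisfies $\|\nabla_\lambda g\|\le C|g|$.

*Proof.* By shrinking successively, it suffices to treat one function. By cell decomposition, we may shrink $U$ and the range of $u$ so that $g$ is $C^1$, and $g$ and each $\partial g/\partial\lambda_i$ have constant sign. If $g\equiv0$ we are done.

Otherwise, $g(\lambda,u)\sim c(\lambda)u^{q(\lambda)}$ with $q(\lambda)$ rational. Also $|\partial_{\lambda_i}g/g|$ has a limit in $[0,\infty]$ as $u\downarrow0$. Suppose this limit is infinite throughout some ball. Take distinct points $\lambda,\lambda'$ on a segment in that ball parallel to the $i$th axis. Since the derivative has constant sign, Fatou's lemma gives $|\log(g(\lambda',u)/g(\lambda,u))|\to\infty$. So $q(\lambda)\ne q(\lambda')$, and $q$ injects a segment into $\mathbb Q$. This is impossible.

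The set where some limit is infinite is semialgebraic, and is therefore nowhere dense. Choose a closed ball that avoids it. This ball is covered by the closed sets
$$\{\lambda:\|\nabla_\lambda g(\lambda,u)\|\le n|g(\lambda,u)|\text{ for all }u<1/n\},$$
as $n$ ranges over large integers. By Baire's theorem, one of them contains a ball. ∎

## C Rigidity: Proof of Theorem 2

In this appendix, all functions depend only on $z$. Call $f$ *flat* for $H$ if $f=\lim f_n$ with $\operatorname{def}_H(f_n)\to0$.

Since $|\langle H-f,f\rangle|\le\operatorname{def}_H(f)$, the functions of defect at most one form a bounded set. By compactness, $h$ is regular if and only if every flat $f$ satisfies (1).

Suppose that $X$ is a linear operator and $X\varphi_\theta$ is a combination of the $\partial^\alpha\varphi_\theta$, $|\alpha|\le2$, with coefficients bounded uniformly in $\theta$. Then
$$|\langle r,Xf\rangle|\le C_X\operatorname{def}_H(f),\qquad\text{so }\langle r,Xf\rangle=0\text{ for flat }f. \tag{3}$$
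By (2) and Lemma 6, this applies to $X=N_i$ and to multiplication by $\chi_J$ with $|J|\le2$.

### C.1 Proof of Parts 1 and 2

**Step 1: a semialgebraic family.** Every representation $f=\sum_jc_j\varphi_{\theta_j}$ can be reduced to $2^k$ terms without increasing its cost $\sum_j|c_j|\omega_r(\theta_j)$. Indeed, minimize this cost over nonnegative rescalings of the $c_j$ that preserve $f$. This is a linear program with $2^k$ equality constraints, and we take a basic optimal solution.

Encode a neuron by the function $e^{\mathrm i\theta\cdot z}\in\mathbb C^{2^k}$. After an invertible linear change of $\theta$, we have $\theta\cdot z=\theta_0'+\sum_i\theta_i'b_i$. So these functions form a compact semialgebraic torus, and $\theta\mapsto e^{\mathrm i\theta\cdot z}$ is a local isometry onto it for the $L^2$ metric. Every $\partial^\alpha\varphi_\theta$ is a real-linear function of the encoding.

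It follows that flatness is a semialgebraic condition on $(H,f)$, and that the irregular targets form a semialgebraic set.

Suppose that Part 1 fails. Then $T_\lambda h$ is irregular for all $\lambda$ in a ball $U$ whose closure lies in $(0,\infty)^k$. Note that $T_\lambda h+3=T_\lambda H$. Select semialgebraically a function $f(\lambda)$ that is flat for $T_\lambda H$ and violates (1). For $u\in(0,1)$, select semialgebraically
$$f(\lambda,u)=\sum_{j\le2^k}c_j\varphi_{\theta_j},\qquad r(\lambda,u)=T_\lambda H-f(\lambda,u),$$
with $\|f(\lambda,u)-f(\lambda)\|\le u$ and $\sum_j|c_j|\omega_r(\theta_j)\le u$.

Apply Lemma 8 to the following functions of $(\lambda,u)$:

- the coefficients $c_j$;
- the real and imaginary parts of the values of $e^{\mathrm i\theta_j\cdot z}$;
- the numbers $\langle r,\partial^\alpha\varphi_{\theta_j}\rangle$ for $|\alpha|\le1$;
- the numbers $P_i=\langle r,N_if\rangle$.

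We work on the resulting set $U'\times(0,u_0)$. In Step 2, $O(\cdot)$ is uniform on this set.

**Step 2: the network scales with the target.** Fix $i$ and let $D=\lambda_i\,\partial/\partial\lambda_i$. Lemma 8 gives $Dc_j=O(|c_j|)$, and $\|D\theta_j\|=O(1)$ for a local lift $\theta_j$. Hence $Df$ is a combination of the functions $\partial^\alpha\varphi_{\theta_j}$, $|\alpha|\le1$, with coefficients $O(|c_j|)$. For such $\alpha$,
$$\langle Dr,\partial^\alpha\varphi_{\theta_j}\rangle=D\langle r,\partial^\alpha\varphi_{\theta_j}\rangle-\sum_lD\theta_{jl}\,\langle r,\partial_l\partial^\alpha\varphi_{\theta_j}\rangle=O(\omega_r(\theta_j)).$$
Therefore $\langle Df,Dr\rangle=O(u)$. By (3), $P_i=O(u)$, and so $DP_i=O(u)$ by Lemma 8.

Since $DT_\lambda=N_iT_\lambda$, we have $Df-N_if=N_ir-Dr$. Because $N_i$ is an orthogonal projection,
$$\|Df-N_if\|^2=\langle Df-N_if,\ N_ir-Dr\rangle=DP_i-P_i-\langle Df,Dr\rangle=O(u).$$
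Now $D(T_\lambda^{-1}f)=T_\lambda^{-1}(Df-N_if)$. Thus $T_\lambda^{-1}f(\lambda,u)$ is $O(\sqrt u)$-Lipschitz in $\lambda\in U'$. Letting $u\downarrow0$, we find a fixed function $f^\circ$ such that, with $r^\circ=H-f^\circ$,
$$f(\lambda)=T_\lambda f^\circ,\qquad T_\lambda H-f(\lambda)=T_\lambda r^\circ\qquad(\lambda\in U').$$

**Step 3: separating the monomials.** By (3), for $|J|\le2$ and $\lambda\in U'$,
$$0=\sum_{S,S'}\lambda^S\lambda^{S'}\,\hat f^\circ(S)\,\hat r^\circ(S')\,\mathbb E[\chi_S\chi_{S'}\chi_J]. \tag{4}$$
The expectation vanishes unless $S\triangle S'\subseteq J$, and it equals one when $S\triangle S'=J$.

We show by induction on $|J|\le2$ that $\hat f^\circ(S)\hat r^\circ(S')=0$ whenever $S\triangle S'=J$. By the inductive hypothesis, only these pairs remain in (4). For them, $\lambda^S\lambda^{S'}=\lambda^J(\lambda^{S\cap S'})^2$. A polynomial that vanishes on a ball is zero, so for every $I$,
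$$\sum_{S\triangle S'=J,\ S\cap S'=I}\hat f^\circ(S)\,\hat r^\circ(S')=0 .$$
Take two distinct pairs $(S_1,S_1')$ and $(S_2,S_2')$ in this sum. Then $S_1\triangle S_2'$ is a proper subset of $J$. The product of their two terms contains the factor $\hat f^\circ(S_1)\hat r^\circ(S_2')$, which is zero by induction. So at most one term is nonzero. Since the sum is zero, every term vanishes.

Thus $f(\lambda)$ satisfies (1), a contradiction. This proves Part 1.

For Part 2, let $Y=\operatorname{span}\{\chi_S:S\in\mathcal S\}$. By Part 1 and Fubini's theorem, there is a $\lambda$ for which $\{h\in Y:T_\lambda h\text{ is irregular}\}$ is null. Since $T_\lambda$ is an invertible linear map of $Y$, the irregular targets in $Y$ form a null set. ∎

### C.2 Proof of Part 3

Let the vertices be $\emptyset=S_0\subset\dots\subset S_n=[k]$, and let $f$ be flat. For uniform bits, Lemma 6 expresses $N_i\varphi_\theta$ through a first-order differential operator in $\theta_i$ alone. Hence (3) also applies to $N_iN_l$ for $i\ne l$.

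Write $i\preceq l$ if every vertex that contains $l$ also contains $i$. Put
$$X=\sum_{i\ne l,\ i\preceq l}N_l(I-N_i).$$
Then $X\chi_S=X_S\chi_S$, where $X_S=0$ on the chain and $X_S\ge1$ off it. Off the chain, $\hat r(S)=-\hat f(S)$. So $0=\langle r,Xf\rangle=-\sum_SX_S\hat f(S)^2$, and both $f$ and $r$ are supported on the chain.

The identities $\langle r,f\rangle=0$ and $\langle r,N_if\rangle=0$ now say that every tail sum of the sequence $\hat f(S_l)\hat r(S_l)$ is zero. Hence each term is zero.

Finally, let $S\ne S'$ be adjacent vertices. No other pair of vertices has symmetric difference $J=S\triangle S'$. Thus $\langle r,\chi_Jf\rangle=0$ reads
$$\hat f(S)\hat r(S')+\hat f(S')\hat r(S)=0 .$$
The product of these two terms is zero, so both vanish. This proves (1). ∎

## D Stationary Points: Proof of Proposition 5

In this appendix, $C$ depends only on $M$. Choose $\varepsilon'\le1$ so small that $3(1+M)^2\varepsilon'\le\varepsilon^2/4$, and that every function of defect at most $2(1+M)^2\varepsilon'$ is within $\varepsilon/2$ of a closed partial sum.

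Abbreviate $\varphi_j=\varphi_{w_j}$ and $s_j=s(w_j)$. Put
$$\beta_j=\zeta+c_j^2,\qquad\beta=\sum_j\beta_j\le p\zeta+R^2/p .$$
We have $\sum_j|c_j|\le R$. Also $\|f\|\le5$, because $\|f\|^2\le\langle H,f\rangle+1$.

**Step 1: every neuron is degenerate.** Let $Q_j=c_j\mathbb E[r\varphi_j\,xx^T]$. The $j$th diagonal block of $\nabla^2_WL$ is
$$c_j^2\,\mathbb E[\sin^2(w_j\cdot x)\,xx^T]+Q_j .$$
Since $\mathbb Exx^T=I$, the matrix $Q'=Q_j+\beta_jI$ is positive semidefinite. From $x_i^2=1+\kappa_ix_i$ we get
$$Q'_{ii}=Q'_{00}+\kappa_iQ'_{0i}\le Q'_{00}+M\sqrt{Q'_{00}Q'_{ii}} .$$
It follows that $Q'_{ii}\le(1+M)^2Q'_{00}$. By positive semidefiniteness, the same bound holds for the absolute value of every entry of $Q'$.

The numbers $(Q_j)_{00}=c_j\langle r,\varphi_j\rangle$ sum to $\langle r,f\rangle$. Also $|c_j\langle r,\partial_i\varphi_j\rangle|\le\zeta$. Using (2), we conclude that
$$\sum_j|c_j|\,\omega_r(w_j)\le(1+M)^2\varepsilon'+C\beta. \tag{5}$$

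**Step 2: localization.** By Lemma 6 and $Q_j\succeq-\beta_jI$,
$$c_j\langle r,N_i\varphi_j\rangle\ge-\beta_j\,q_i(w_j)-\sqrt{q_i(w_j)}\,\Big|\frac{\partial L}{\partial w_{ji}}\Big| .$$
Sum over $i>k$. Since $NH=0$, this gives
$$c_j\langle f,N\varphi_j\rangle\le\beta_js_j^2+\zeta s_j\le\beta_j(1+s_j)^2. \tag{6}$$

For $\delta>0$, define the cutoff $\pi_j=\max\{0,\,1-\delta\log(1+s_j)\}$, and let $f_\pi=\sum_j\pi_jc_j\varphi_j$. Multiply (6) by $\pi_j^2$ and sum over $j$. Symmetrizing the double sum gives
$$\langle f_\pi,Nf_\pi\rangle+\frac12\sum_{j,l}(\pi_j-\pi_l)^2c_jc_l\,\langle\varphi_l,N\varphi_j\rangle\le e^{2/\delta}\beta .$$

Each $\varphi_j$ is the real part of $E_{w_j}$ times a function of $z$ of modulus one, and $s(-w)=s(w)$. Lemma 7 therefore gives
$$|\langle\varphi_l,N\varphi_j\rangle|\le\sqrt e\,s_js_l\,e^{-(s_j-s_l)^2/2}.$$
The inequality $|\log u-\log u'|\le|u-u'|/\sqrt{uu'}$ gives $(\pi_j-\pi_l)^2s_js_l\le\delta^2(s_j-s_l)^2$. Since $u^2e^{-u^2/2}\le2/e$, the second term in the symmetrized sum has absolute value at most $\delta^2R^2$. Hence
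$$\|(I-\Pi)f_\pi\|^2\le\langle f_\pi,Nf_\pi\rangle\le e^{2/\delta}\beta+\delta^2R^2. \tag{7}$$

**Step 3: reduction to $k$ bits.** Write $g=f-\Pi f$ and $\bar r=H-\Pi f$, so that $r=\bar r-g$. Let $\nu_j=|\mathbb EE_{w_j}|\le e^{-s_j^2/2}$. Let $\theta_j$ consist of the first $k+1$ coordinates of $w_j$, with the argument of $\mathbb EE_{w_j}$ added to coordinate $0$. Then
$$\Pi\,\partial^\alpha\varphi_j=\nu_j\,\partial^\alpha\varphi_{\theta_j}$$
for every $\alpha$ supported on $\{0,\dots,k\}$. In particular, $\Pi f=\sum_jc_j\nu_j\varphi_{\theta_j}$. We bound the cost of this representation.

Fix a threshold $s_*$. Since $\|\bar r\|\le9$, neurons with $s_j>s_*$ contribute at most $CRe^{-s_*^2/2}$.

For a neuron with $s_j\le s_*$, let $\psi=\partial^\alpha\varphi_j$ with $|\alpha|\le2$. Then
$$\nu_j\langle\bar r,\partial^\alpha\varphi_{\theta_j}\rangle=\langle r,\psi\rangle+\langle g,\psi\rangle .$$
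The first term is controlled by (5). For the second, write
$$g=(I-\Pi)f_\pi+\sum_l(1-\pi_l)\,c_l\,(I-\Pi)\varphi_l .$$
Lemma 7 gives $|\langle(I-\Pi)\varphi_l,\psi\rangle|\le2M^2e^{-(s_l-s_*)_+^2/2}$. Moreover, $1-\pi_l\le\delta s_l$ and $se^{-(s-s_*)_+^2/2}\le s_*+1$ for all $s\geq 0$. Together with (7), this yields
$$|\langle g,\psi\rangle|\le C\big(e^{1/\delta}\sqrt\beta+\delta R(s_*+1)\big).$$

Summing over neurons, we obtain
$$\operatorname{def}_H(\Pi f)\le(1+M)^2\varepsilon'+C\Big(Re^{-s_*^2/2}+\delta R^2(s_*+1)+Re^{1/\delta}\sqrt\beta+\beta\Big).$$
Given $R$, choose $s_*$ large, then $\delta$ small, then $p_0$ large. For $p\ge p_0$, take $\zeta=p^{-2}$, so that $\beta\le(1+R^2)/p$. With these choices the defect is at most $2(1+M)^2\varepsilon'$. Thus $\Pi f$ is within $\varepsilon/2$ of a closed partial sum. Finally,
$$\|g\|^2=\langle\bar r,\Pi f\rangle-\langle r,f\rangle\le\operatorname{def}_H(\Pi f)+\varepsilon'\le\varepsilon^2/4 .$$
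The triangle inequality completes the proof. ∎

## E The Dynamics

From here on, $C$ may depend on all fixed parameters, including $p$ and $\tau$. It does not depend on $d,m,n,\eta$ or the initialization.

### E.1 Smoothness and Descent

**Lemma 9.** Along every run, $\|a_t\|^2\le B^2pA^2+16\eta t$.

*Proof.* Let $e=y+3-f(x)$, and let a bar denote the batch average. The update $\Delta a$ satisfies $a\cdot\Delta a=\eta\,\overline{ef}$ and $\|\Delta a\|^2\le\eta^2\,\overline{e^2}/(pA^2)\le\eta\,\overline{e^2}$. So $\|a\|^2$ increases by at most
$$\eta\,\overline{2ef+e^2}=\eta\,\overline{(y+3)^2-f^2}\le16\eta .$$
Sum over the steps. ∎

All iterates therefore lie in the convex set $\Omega=\{\sum_jc_j^2\le(B^2+16\tau)/p\}$.

Let $\tilde L$ be the training objective minus the constant $\frac12\mathbb E(y-h)^2$. The training objective is the population risk in the online mode, where $\tilde L=L$, and the empirical risk otherwise.

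**Lemma 10.** On $\Omega$, the derivatives of $L$ of order at most three are bounded by $C$. With probability $1-o(1)$ over the training set, the following hold uniformly on $\Omega$.

1. $\|\nabla^i(\tilde L-L)\|\le C\Lambda^{-3/2}$ for $i=0,1,2$.
2. For one draw from the training distribution, $\|\nabla\ell\|^2\le Cd$ and $\mathbb E\|\nabla^2\ell\,V\|^2\le Cd\|V\|^2$ for every $V$.

These bounds hold in the variables $(c,W)$. They also hold in $(a,W)$, where each derivative in $a$ gains a factor $1/(pA)$.

*Proof.* Let $V$ be a unit direction in $(c,W)$, with first-layer components $v_j$. On $\Omega$, the $i$th derivative of $\ell$ along $V$ is at most $C(1+\sum_j|v_j\cdot x|)^i$ in absolute value, for $i\le3$. Each $v_j\cdot x$ is subgaussian with constant parameter. This bounds the derivatives of $L$.

For $i\le2$, these variables are subexponential with constant parameter. By Bernstein's inequality and $n\ge d\Lambda^4$, the empirical mean at a fixed $(c,W,V)$ deviates by more than $C'\Lambda^{-3/2}$ with probability at most $2\exp(-C'^2d\Lambda/C)$.

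By periodicity, we may restrict each $w_j$ to $[0,2\pi]^{d+1}$. A $d^{-2}$-net of the triples $(c,W,V)$ then has at most $\exp(Cd\Lambda)$ points. Derivatives of $\ell$ of order at most three are $O(d^{3/2})$ pointwise, so passing to the net costs $O(d^{-1/2})$. A union bound with $C'$ large proves item 1.

The same argument shows that the empirical second moment of $x$ is at most $2I$. Item 2 follows from this and the pointwise bounds
$$\|\nabla\ell\|\le C\sqrt d,\qquad\|\nabla^2\ell\,V\|\le C\sqrt d\,\Big(1+\sum_j|v_j\cdot x|\Big).$$
∎

We condition on a training set satisfying Lemma 10.

**Lemma 11.** With probability $1-o(1)$, for all $t\le t'\le T$,
$$\tilde L(\Theta_{t'})+\frac\eta2\sum_{t\le u<t'}\|\nabla\tilde L(\Theta_u)\|^2\le\tilde L(\Theta_t)+o(1), \tag{8}$$
$$\|\Theta_{t'}-\Theta_t\|\le\eta\sum_{t\le u<t'}\|\nabla\tilde L(\Theta_u)\|+2\Lambda^{-7/4}. \tag{9}$$

*Proof.* Write $\Theta_{t+1}=\Theta_t-\eta\nabla\tilde L(\Theta_t)+\Xi_t$. The $\Xi_t$ are martingale differences, and
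$$\mathbb E\|\Xi_t\|^2\le C\eta^2d/m+C\eta d^{1-2K}\le C\eta\Lambda^{-10}.$$
Since $\eta T\le C\Lambda^6$, their total variance is at most $C\Lambda^{-4}$. By Doob's and Markov's inequalities, with probability $1-o(1)$ all partial sums of $\Xi_t$, of $\nabla\tilde L(\Theta_t)\cdot\Xi_t$ and of $\|\Xi_t\|^2$ have norm at most $\Lambda^{-7/4}$. This gives (9).

Since $\eta=o(1)$, Taylor's theorem gives
$$\tilde L(\Theta_{t+1})\le\tilde L(\Theta_t)-\frac\eta2\|\nabla\tilde L(\Theta_t)\|^2+\nabla\tilde L(\Theta_t)\cdot\Xi_t+C\|\Xi_t\|^2 .$$
Summing gives (8). ∎

### E.2 Leaving Strict Saddles

Put $\varrho=\Lambda^{-3/2}$.

**Lemma 12.** For every constant $\zeta>0$ there is $C_1$ such that the following holds with $T_1=\lceil C_1\Lambda/\eta\rceil$ and $d$ large. Suppose that $t+T_1\le T$ and $\nabla^2L(\Theta_t)$ has an eigenvalue below $-\zeta/2$. Then, conditionally on the past, the run leaves the ball of radius $\varrho$ around $\Theta_t$ within $T_1$ steps with probability at least $1/3$.

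*Proof.* Shift time so that $t=0$. Let $\mathsf H=\nabla^2L(\Theta_0)$ have smallest eigenvalue $-\gamma$, with unit eigenvector $v=(v_a,v_W)$. The rows of $\mathsf H$ indexed by $a$ have norm $O(1/A)$, so $\|v_a\|=o(1)$. Let $\bar v=(0,v_W)/\|v_W\|$.

Construct a second run $\Theta'_t$ from the same batches and Gaussian vectors, except that $G_0$ is reflected in the hyperplane orthogonal to $v_W$. The two runs have the same law. Let $D_t=\Theta_t-\Theta'_t$. Then $D_1$ is a multiple of $\bar v$, and with probability $1-o(1)$,
$$\|D_1\|\ge d^{-K-1}\sqrt\eta\ge d^{-2K-1}.$$
Condition on a first step for which this holds.

As long as both runs have stayed in the ball, let
$$\mathsf H_t=\int_0^1\nabla^2\hat\ell_t(\Theta'_t+uD_t)\,du,$$
so that $D_{t+1}=(I-\eta\mathsf H_t)D_t$. After either run has left, put $\mathsf H_t=\mathsf H$. Define
$$U_1=\bar v,\qquad U_{t+1}=\frac{(I-\eta\mathsf H_t)U_t}{1+\eta\gamma}.$$
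If neither run leaves, then $\|D_t\|=\|D_1\|(1+\eta\gamma)^{t-1}\|U_t\|$.

By Lemma 10, $\mathsf H_t-\mathsf H=Y_t+Z_t$, where $Y_t$ is predictable with $\|Y_t\|\le C\Lambda^{-3/2}$. The term $Z_t$ has conditional mean zero, and $Z_tU_t$ has conditional second moment at most $C(d/m)\|U_t\|^2$. Since $\|I-\eta\mathsf H\|=1+\eta\gamma$ and $\eta d/m\le\Lambda^{-10}$,
$$\mathbb E\|U_{t+1}\|^2\le(1+C\eta\Lambda^{-3/2})\,\mathbb E\|U_t\|^2 .$$
So $\mathbb E\|U_t\|^2\le2$ for $t\le T_1$. Moreover,
$$v\cdot U_{T_1}=v\cdot\bar v-\frac\eta{1+\eta\gamma}\sum_{1\le t<T_1}v\cdot(Y_t+Z_t)U_t .$$
The $Y_t$ terms have total $L^2$ norm $O(\Lambda^{-1/2})$. The $Z_t$ terms form a martingale with variance $O(\Lambda^{-9})$. Hence $\|U_{T_1}\|\ge1/2$ with probability $1-o(1)$.

Choose $C_1$ so that $(1+\eta\zeta/2)^{T_1-1}\ge d^{2K+2}$. On this event, both runs cannot stay in the ball, since that would give $2\varrho\ge\|D_{T_1}\|\ge d/2$. The runs have the same law, so each leaves with probability at least $\frac12-o(1)$. ∎

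## F Proof of Theorem 1 and Corollary 3

**Proof of Theorem 1.** Let $\varepsilon_1=\min\{1/8,\varepsilon/4\}$, and take $\varepsilon'$ from Proposition 5 with accuracy $\varepsilon_1$. Choose $\tau_0$ so that
$$\frac{\varepsilon'^2}{64}\log\Big(1+\frac{16\tau_0}{B^2}\Big)\ge5 .$$
Put $R^2=B^2+16\tau_0$, and take $p_0$ and $\zeta$ from Proposition 5. Let $T_0=\lfloor\tau_0pA^2/\eta\rfloor$.

Admissibility gives $L(\Theta_0)\le49/32$. On the event of Lemma 11, it follows that
$$\eta\sum_{t<T}\|\nabla\tilde L(\Theta_t)\|^2\le4. \tag{10}$$

*Most iterates are second-order stationary.* Divide the first $T_0$ steps into windows of length $T_1$. Call a window *moving* if the run leaves the ball of radius $\varrho$ around its first iterate. Call it *unstable* if $\nabla^2L$ has an eigenvalue below $-\zeta/2$ at its first iterate.

By (9) and Cauchy–Schwarz, a moving window contributes at least $\varrho^2/(4\eta T_1)\ge\Lambda^{-4}/C$ to (10). So there are at most $n_1=\lceil4C\Lambda^4\rceil$ moving windows.

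By Lemma 12 and Azuma's inequality, the probability that there are at least $6n_1$ unstable windows and at most $n_1$ moving ones is $o(1)$. So with probability $1-o(1)$ there are fewer than $6n_1$ unstable windows.

Call a step $t<T_0$ *good* if its window is complete, is neither moving nor unstable, and $\|\nabla\tilde L(\Theta_t)\|\le\zeta/2$. By these counts and (10), all but $O(\Lambda^5/\eta)$ steps are good. By Lemmas 9 and 10, every good step satisfies the first three conditions of Proposition 5.

*Some good iterate has small $\langle r,f\rangle$.* Suppose instead that $|\langle r,f\rangle|>\varepsilon'$ at every good step. We have
$$a\cdot\nabla_a\tilde L=c\cdot\nabla_c\tilde L=-\langle r,f\rangle+o(1),$$
so $\|\nabla\tilde L\|\ge\varepsilon'/(2\|a\|)$ at those steps. Using Lemma 9 and $\Lambda^5=o(A^2)$, we get
$$\eta\sum_{t<T_0}\|\nabla\tilde L(\Theta_t)\|^2\ge\frac{\varepsilon'^2}4\sum_{t\text{ good}}\frac\eta{B^2pA^2+16\eta t}\ge\frac{\varepsilon'^2}{64}\log\Big(1+\frac{16\tau_0}{B^2}\Big)-o(1).$$
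This contradicts (10).

*Conclusion.* By Proposition 5, at some step $f$ is within $\varepsilon_1$ of a closed partial sum $H'$. By (8), at that step
$$\|H-H'\|\le7/4+\varepsilon_1+o(1)<2\le\hat H(\emptyset).$$
So $H'$ contains the constant term of $H$, and therefore the whole component $\mathcal C$. Hence
$$\|r\|^2\le(\|h-h_{\mathcal C}\|+\varepsilon_1)^2\le\|h-h_{\mathcal C}\|^2+3\varepsilon_1 .$$
By (8) and Lemma 10, the loss increases by only $o(1)$ between that step and step $T$. ∎

**Proof of Corollary 3.** Items 1 and 2 follow from Theorems 1 and 2. In item 1, we take $k$ to be the number of relevant coordinates.

For items 3 and 4, the resampled data have target $T_\lambda h$. This target has the same Fourier graph as $h$, is regular for almost every $\lambda$, and satisfies $\|T_\lambda h-h\|\le\sqrt\varepsilon/2$. Apply Theorem 1 with accuracy $\varepsilon/4$. It remains to check the two claims about connectivity.

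Let $h$ be a uniformly random Boolean function, and fix distinct sets $S_1,S_2,S_3$. The values of $\chi_{S_1}\chi_{S_2}$ and $\chi_{S_1}\chi_{S_3}$ split the cube into four equal classes. The sums of $h\chi_{S_1}$ over these classes are independent, and each takes any given value with probability $O(2^{-k/2})$. If $\hat h$ vanishes on all three sets, one of the four sums determines the other three. This event therefore has probability $O(2^{-3k/2})$.

For each $S$ with $|S|\ge3$, apply this bound to three sets of the form $S\setminus\{i\}$. By a union bound, with probability $1-O(2^{-k/2})$ every such $S$ has a subset of size $|S|-1$ in the support. Sets of size at most two are adjacent to $\emptyset$, so the Fourier graph is connected.

For item 4, let $P$ be the target, written as a multilinear polynomial in $b_1,\dots,b_k$. Taylor expansion at $\mu$ gives
$$\hat h(S)=\partial_SP(\mu)\prod_{i\in S}\sqrt{1-\mu_i^2}.$$
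The polynomial $\partial_SP$ is nonzero exactly when some monomial of $P$ contains $S$. For almost every $\mu$, the support of $h$ is therefore closed under taking subsets, and its graph is connected. ∎

## G Necessity of Connectivity: Proof of Proposition 4

For $S\in\mathcal C$, choose $w^S$ so that $w^S\cdot x=\frac\pi2\sum_{i\in S}(x_i-1)$. Then $\cos(w^S\cdot x)=\chi_S(x)$ and $\sin(w^S\cdot x)=0$ for all $x$.

Place $n_S\ge\lfloor p/2^k\rfloor\ge p/2^{k+1}$ neurons at $w^S$, each with $c_j=\hat H(S)/n_S$, using all $p$ neurons. Call this point $\Theta^*$. Then $F_{\Theta^*}=h_{\mathcal C}$ and $\sum_jc_j^2\le2^{k+5}/p$, so $\Theta^*$ is $B$-admissible.

Each first or second derivative of $f$ at $\Theta^*$ is a combination of functions $\chi_S\chi_J$ with $S\in\mathcal C$ and $|J|\le2$. The residual $h-h_{\mathcal C}$ is orthogonal to all of them. Hence $\nabla L(\Theta^*)=0$ and $\nabla^2L(\Theta^*)=\mathbb E[\nabla f\,\nabla f^T]\succeq0$.

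Let $D_t=\Theta_t-\Theta^*$. By Lemma 10,
$$\|D_t-\eta\nabla L(\Theta_t)\|\le(1+C\eta\|D_t\|)\|D_t\|.$$
Since every sine vanishes at $\Theta^*$, a single-sample gradient has second moment at most $C+Cd\|D_t\|^2$. Thus, while $\|D_t\|\le d^{-1/8}$,
$$\mathbb E\big[\|D_{t+1}\|^2\mid\Theta_t\big]\le(1+C\eta\Lambda^{-10})\|D_t\|^2+C\eta/d .$$

Stop the process when $\|D_t\|$ first exceeds $d^{-1/8}$. Since $\eta T\le C\Lambda^6$, the stopped process has second moment $O(\Lambda^6/d)$ at step $T$. By Markov's inequality, it stops with probability $O(\Lambda^6d^{-3/4})$. Otherwise $\|F_{\Theta_T}-h_{\mathcal C}\|\le C\|D_T\|=o(1)$. ∎
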